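# Sheared Treatments and Causal Mixture Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population can contain hidden classes that respond differently to a treatment and also receive it at different rates. Mazaheri, Squires, and Uhler showed that two proxies identify the class-specific effects and their probabilities. Their proof builds moments of the effect by induction and then appeals to the sparse moment problem. A later proof by Virk, Mazaheri, and Wu diagonalizes an observable matrix. We prove identifiability without either device. In the usual proxy regression for the average effect, we replace the treatment $T$ by $T-\lambda Y$. A class with effect $\tau$ then has slope $\tau/(1-\lambda\tau)$, so the average slope is a rational function of $\lambda$ whose poles and residues display the mixture. Expanding in $\lambda$ also proves the original algorithm correct.

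## 1 INTRODUCTION

### 1.1 Causal Inference with Proxies

A drug with no average effect may do nothing, or it may help half of its recipients and harm the rest. Telling these cases apart is difficult when the trait that separates the two groups is unrecorded. If that trait also influences who is prescribed the drug, even the average effect is confounded.

**Proxies.** Noisy measurements of the trait can stand in for it. To recover the average treatment effect (ATE), one regresses the outcome on the treatment, lets the intercept and slope depend on one proxy, and uses a second proxy as an instrument. We show that the same regression can recover the whole distribution of class-specific effects.

### 1.2 Mixtures of Treatment Effects

**Formal Setting.** We work in the model of Mazaheri et al. (2025), which has:

- a latent class $U\in[k]$, with $\Pr(u)>0$ for every $u$;
- a treatment $T\in\{0,1\}$, with $0<\Pr(T=1\mid u)<1$;
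- integrable potential outcomes with $Y^{(t)}\perp\!\!\!\perp T\mid U$, of which we observe $Y=Y^{(T)}$;
- two observed, integrable vectors of proxy features, $\mathbf X$ and $\mathbf Z$.

Outcomes and proxies may be discrete or continuous. The effect in class $u$ is
$$\tau(u):=\mathbb E\big(Y^{(1)}-Y^{(0)}\mid u\big).$$
The *mixture of treatment effects* (MTE) is the law of $\tau(U)$. When the $k$ effects are distinct, knowing this law means knowing every pair $(\tau(u),\Pr(u))$, up to the names of the classes.

### 1.3 Contributions

We give a short, self-contained proof of the main result of Mazaheri et al. (2025, Theorem 2), that MTEs are identifiable by their method of synthetic potential outcomes (SPOs). The new step is to shear the treatment. After the standard rank argument for proxies, identification reduces to one scalar equation per class,
$$\big(1-\lambda\tau(u)\big)\,b(u)=\tau(u).$$

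No eigenvectors are found or normalized, and the class means of the proxies are never recovered. Tied effects and proxies with more than $k$ features require no extra step. A geometric series then shows that the SPO coefficients are the Taylor coefficients of the regression slope.

### 1.4 Related Works

**SPOs.** Mazaheri et al. (2025) show by induction that linear combinations of $\mathbf X$ can be computed to imitate each power of $\tau$. They finish with a moment theorem of Rabani et al. (2014), which assumes distinct effects. We use the same observable moments, and we borrow their observation that multiplying $Y$ by a feature of $\mathbf X$ multiplies the class means.

**Spectral Methods.** The closest work, and the simplest earlier proof we know, is that of Virk et al. (2026). They compress the proxies to $k$ dimensions, form a matrix quotient in each treatment arm, and show that the difference of the quotients is similar to $\operatorname{diag}(\tau)$. Its eigenvalues are the effects. Its left eigenvectors, normalized by a constant feature, give the class means of $\mathbf X$, and a further linear system gives the weights.

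From the similarity and the constant feature, they also derive a resolvent formula for the generating function in our Equation (7). That function is therefore not new here. Our contribution is to obtain it directly from a regression, without the diagonalization.

Earlier spectral arguments for proxy models include Kuroki and Pearl (2014) and, for continuous confounders, Hu and Schennach (2008) and Deaner (2023).

**Proximal Causal Inference.** Lemma 2 and the unsheared regression are the standard argument of Miao et al. (2018, 2024). Guo et al. (2025) contrast such "bridge equation" methods, which usually give averages over $U$, with decomposition methods, which resolve the classes. Our proof obtains the MTE from a bridge equation alone.

**Classical Tools.** Combining treatment and outcome through a trial parameter recalls the test of Anderson and Rubin (1949) and g-estimation (Robins, 1994). The degree count in Section 3.4 is the classical Padé form of Prony's method (Weiss and McDonough, 1963).

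## 2 PRELIMINARIES

**Observable Moments.** Conditioning on $u$ or $t$ means conditioning on $U=u$ or $T=t$. Following Mazaheri et al., we write $\mathbf M$ for moments that the data determine:
$$
\begin{aligned}
\mathbf M[\mathbf X]&=\mathbb E(\mathbf X), &\qquad \mathbf M[\mathbf Z,\mathbf X\mid t]&=\mathbb E(\mathbf Z\mathbf X^\top\mid t),\\
\mathbf M[\mathbf ZY\mid t]&=\mathbb E(\mathbf ZY\mid t), & \mathbf M[\mathbf Z,\mathbf XY\mid t]&=\mathbb E(\mathbf Z\mathbf X^\top Y\mid t).
\end{aligned}
$$

**Class Means.** The matrix $\mathbf E[\mathbf X\mid U]$ has columns $\mathbb E(\mathbf X\mid u)$. For coefficient vectors $\mathbf a$ and $\mathbf b$, we abbreviate
$$a(u):=\mathbb E(\mathbf a^\top\mathbf X\mid u),\qquad b(u):=\mathbb E(\mathbf b^\top\mathbf X\mid u).$$

**Potential Outcomes.** Let $\mu(u):=\mathbb E(Y^{(0)}\mid u)$. Since $Y=Y^{(T)}$ and $Y^{(t)}\perp\!\!\!\perp T\mid U$,
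$$\mathbb E(Y\mid u,t)=\mu(u)+t\,\tau(u).\tag{1}$$

**The SPO Algorithm.** For $\mathbf X,\mathbf Z\in\mathbb R^k$, define
$$
\begin{aligned}
\boldsymbol\gamma&:=\mathbf M[\mathbf Z,\mathbf X\mid 1]^{-1}\mathbf M[\mathbf ZY\mid 1]-\mathbf M[\mathbf Z,\mathbf X\mid 0]^{-1}\mathbf M[\mathbf ZY\mid 0],\\
\boldsymbol\Delta&:=\mathbf M[\mathbf Z,\mathbf X\mid 1]^{-1}\mathbf M[\mathbf Z,\mathbf XY\mid 1]-\mathbf M[\mathbf Z,\mathbf X\mid 0]^{-1}\mathbf M[\mathbf Z,\mathbf XY\mid 0].
\end{aligned}
$$
The algorithm computes $\nu_\ell:=\mathbf M[\mathbf X]^\top\boldsymbol\Delta^{\ell-1}\boldsymbol\gamma$ for $1\le \ell\le 2k-1$ and passes these numbers to Prony's method. We need these definitions only in Section 3.4.

## 3 SHEARED TREATMENTS

**Theorem 1** (Mazaheri et al., 2025). *Suppose that*

- *(i) $\mathbf Z\perp\!\!\!\perp(\mathbf X,Y)\mid T,U$;*
- *(ii) $\mathbf X\perp\!\!\!\perp(Y,T)\mid U$;*
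- *(iii) $\mathbf M[\mathbf Z,\mathbf X\mid t]$ has rank $k$ for $t\in\{0,1\}$.*

*Then the observable moments determine the MTE. In particular, if the effects are distinct, they determine all pairs $(\tau(u),\Pr(u))$ up to relabeling. When $\mathbf X,\mathbf Z\in\mathbb R^k$, the SPO algorithm recovers the MTE.*

Conditions (i) and (ii) hold in the graph that accompanies the original theorem, where $U$ is the only neighbor of $\mathbf X$, and the only edges at $Y$ are $T\to Y\leftarrow U$. The original statement lists only $\mathbf Z\perp\!\!\!\perp Y\mid T,U$ under (i) and leaves the relationship between the proxies to that graph. We write the condition out, as do Virk et al. (2026, Assumption 1). Section 4 shows that the theorem would be false with only pairwise independence.

### 3.1 Main Insight

Fix a class $u$ and plot the mean outcome against the treatment. By Equation (1), the two arms are separated by a run of $1$ and a rise of $\tau(u)$.

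Now shear the plane, replacing the horizontal coordinate $T$ by $T-\lambda Y$. The rise is unchanged, but the run becomes $1-\lambda\tau(u)$. The new slope is
$$\frac{\tau(u)}{1-\lambda\tau(u)}.$$
A class with nonzero effect thus becomes vertical at $\lambda=1/\tau(u)$. Proxy regression measures the average slope over classes. That average blows up at each such $\lambda$, at a rate proportional to the probability of the class.

### 3.2 Removing the Latent Class

We first record what the rank condition provides.

**Lemma 2.** *Under (i)–(iii):*

- *(a) If $W$ is an integrable function of $(\mathbf X,Y,T)$, then $\mathbb E(\mathbf ZW\mid t)=\mathbf 0$ if and only if $\mathbb E(W\mid u,t)=0$ for every $u$.*
- *(b) Every real function on $[k]$ has the form $u\mapsto\mathbb E(\mathbf b^\top\mathbf X\mid u)$ for some $\mathbf b$.*

*Proof.* Let $\mathbf K_t$ have the $k$ columns $\Pr(u\mid t)\,\mathbb E(\mathbf Z\mid u,t)$. Conditioning on $U$ and using (i) gives
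$$\mathbb E(\mathbf ZW\mid t)=\mathbf K_t\,\big(\mathbb E(W\mid u,t)\big)_{u\in[k]}.$$
Taking $W=X_j$ for each $j$ and using $\mathbf X\perp\!\!\!\perp T\mid U$, we get $\mathbf M[\mathbf Z,\mathbf X\mid t]=\mathbf K_t\,\mathbf E[\mathbf X\mid U]^\top$. This product has rank $k$. Hence $\mathbf K_t$ is injective, proving (a), and $\mathbf E[\mathbf X\mid U]^\top$ maps onto $\mathbb R^k$, proving (b). ∎

### 3.3 MTE Recovery

Fix $\lambda\in\mathbb R$ and form the residual
$$W:=Y-\mathbf a^\top\mathbf X-(T-\lambda Y)\,\mathbf b^\top\mathbf X .$$
We seek $\mathbf a,\mathbf b$ with $\mathbb E(\mathbf ZW\mid t)=\mathbf 0$ in both arms. This is a linear system with observable coefficients:
$$\mathbf M[\mathbf ZY\mid t]=\mathbf M[\mathbf Z,\mathbf X\mid t]\,(\mathbf a+t\mathbf b)-\lambda\,\mathbf M[\mathbf Z,\mathbf XY\mid t]\,\mathbf b,\qquad t\in\{0,1\}.\tag{2}$$

By (ii) and Equation (1),
$$\mathbb E(W\mid u,t)=\Big[\mu(u)\big(1+\lambda b(u)\big)-a(u)\Big]+t\,\Big[\tau(u)-\big(1-\lambda\tau(u)\big)b(u)\Big].\tag{3}$$
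By Lemma 2(a), a pair $(\mathbf a,\mathbf b)$ solves (2) exactly when both brackets vanish for every $u$.

If $\lambda\tau(u)=1$ for some $u$, the second bracket equals $\tau(u)\ne0$, so there is no solution. For every other $\lambda$, Lemma 2(b) lets us choose $\mathbf b$ to cancel the second bracket and then $\mathbf a$ to cancel the first. Every solution gives the same average slope,
$$G(\lambda):=\mathbf M[\mathbf X]^\top\mathbf b=\sum_u\Pr(u)\,b(u)=\sum_u\Pr(u)\,\frac{\tau(u)}{1-\lambda\tau(u)}.\tag{4}$$

The observable moments therefore determine $G$. For $r\neq0$ we have $r/(1-\lambda r)=1/(r^{-1}-\lambda)$, so
$$\Pr\big(\tau(U)=r\big)=\lim_{\lambda\to1/r}\,(r^{-1}-\lambda)\,G(\lambda).\tag{5}$$
The remaining probability belongs to $r=0$. This proves that the MTE is identified. ∎

### 3.4 Recovery by SPOs

It remains to prove the last sentence of Theorem 1, so let $\mathbf X,\mathbf Z\in\mathbb R^k$. Multiply (2) by $\mathbf M[\mathbf Z,\mathbf X\mid t]^{-1}$ and subtract arm $0$ from arm $1$:
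$$\boldsymbol\gamma=\mathbf b-\lambda\boldsymbol\Delta\mathbf b.\tag{6}$$
For small $\lambda$ this gives $\mathbf b=\sum_{\ell\ge1}(\lambda\boldsymbol\Delta)^{\ell-1}\boldsymbol\gamma$. Substituting into (4), with $\nu_\ell$ defined by the same formula for all $\ell\ge1$, yields
$$1+\sum_{\ell\ge1}\nu_\ell\lambda^\ell=1+\lambda G(\lambda)=\sum_u\frac{\Pr(u)}{1-\lambda\tau(u)}.\tag{7}$$
In particular, $\nu_\ell=\mathbb E\big(\tau(U)^\ell\big)$.

Prony's method finds polynomials with $\deg P<k$, $\deg Q\le k$, and $Q(0)=1$ by solving the linear equations
$$Q(\lambda)\,\big(1+\nu_1\lambda+\dots+\nu_{2k-1}\lambda^{2k-1}\big)\equiv P(\lambda)\pmod{\lambda^{2k}}.$$
Writing the right side of (7) over the denominator $\prod_u(1-\lambda\tau(u))$ gives one solution $(P_0,Q_0)$. For any solution $(P,Q)$, the polynomial $PQ_0-P_0Q$ is divisible by $\lambda^{2k}$ and has degree less than $2k$, so it is zero. Hence $P/Q=1+\lambda G$, and (5) reads the MTE from its partial fractions. This completes the proof of Theorem 1. ∎

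## 4 THE LIMITS OF IDENTIFIABILITY

The following examples are not part of the proof. They show that writing out condition (i) and merging tied classes are both needed for the statement to be true.

Label two classes by real numbers $u$, with auxiliary weights $q(u)$:

- ***Model I:*** $u=\tfrac18,\,-\tfrac18$, with $q=\tfrac12,\,\tfrac12$.
- ***Model II:*** $u=\tfrac14,\,-\tfrac1{16}$, with $q=\tfrac15,\,\tfrac45$.

Both have $\sum q(u)=1$, $\sum q(u)u=0$, and $\sum q(u)u^2=\tfrac1{64}$. For $z,x,y\in\{-1,1\}$, set
$$
\begin{aligned}
\Pr(u,T=0,z,x,y)&=\tfrac{q(u)}{16}\,(1+u+uz)(1+ux),\\
\Pr(u,T=1,z,x,y)&=\tfrac{q(u)}{16}\,\big[1+u(z+x+y)+u^2(zx+zy+xy)\big].
\end{aligned}
$$
These numbers are positive because $|u|\le\frac14$, and they sum to $1$. Put $Y^{(T)}=Y$, and draw $Y^{(1-T)}$ independently given $(U,T)$ as a sign with mean $(1-T)U$. Then $Y^{(t)}$ is a sign with mean $tU$ in either arm, so $Y^{(t)}\perp\!\!\!\perp T\mid U$ and $\tau(u)=u$.

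Let $\mathbf Z$ and $\mathbf X$ list the indicators of the two values of $Z$ and $X$. In each arm $\mathbb E(Z\mid t)=0$ and $\mathbb E(ZX\mid t)=\frac1{64}$, so the $2\times2$ table of $(Z,X)$ is invertible and (iii) holds.

**Pairwise Independence.** Given $(u,t)$, summing out any one of $z,x,y$ leaves a product distribution, as in Bernstein's classical example. The law of $X$ given $(u,t)$ does not depend on $t$. Both models therefore satisfy
$$\mathbf Z\perp\!\!\!\perp Y\mid T,U,\qquad \mathbf X\perp\!\!\!\perp(Y,T)\mid U,\qquad \mathbf X\perp\!\!\!\perp(\mathbf Z,T)\mid U.$$
The factors multiplying $q(u)$ have degree at most two in $u$, so the models have the same observed distribution. Their effects, however, are $\{\frac18,-\frac18\}$ and $\{\frac14,-\frac1{16}\}$. No method can identify the MTE under these pairwise conditions alone.

**Tied Effects.** Now replace both potential outcomes by a fair sign independent of everything else. Conditions (i)–(iii) hold, all effects are zero, and the observed distributions still agree. The class probabilities $q(u)(1+u/2)$ are $(\frac{17}{32},\frac{15}{32})$ in Model I and $(\frac9{40},\frac{31}{40})$ in Model II. In general, then, only the total probability of tied classes is identifiable.

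## 5 DISCUSSION

**ATEs and MTEs.** At $\lambda=0$, Equation (4) gives the ATE. The product $Y\mathbf X$ is then absent from $W$, so (ii) can be weakened to $\mathbf X\perp\!\!\!\perp T\mid U$. This recovers the ATE theorem of Mazaheri et al. (2025, Theorem 1). The extra independence that they require for MTEs is what allows the treatment to be sheared.

**Assumptions in Expectation.** The proof of Theorem 1 uses (i) and (ii) only to factor expectations. It is enough that the moments involved exist and that, given each $(u,t)$:

- $\mathbf Z$ is uncorrelated with $Y$, $\mathbf X$, and $Y\mathbf X$;
- $\mathbf X$ is uncorrelated with $Y$, and its mean does not depend on $t$.

**Scope.** Our results concern population moments, and we claim no improvement in sample complexity. Since Equation (3) treats one class at a time, it does not depend on $U$ being finite. Appendix A records the consequence.

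## A Beyond Finitely Many Classes

Let $U$ take values in a standard Borel space. Keep (i), (ii), and the assumptions of Section 1.2 on $T$ and the potential outcomes. As is usual in proximal inference, we replace the rank condition by assuming completeness and the existence of solutions. Deaner (2023) identifies the same law by spectral methods under different assumptions.

**Proposition 3.** *Suppose that*

- *(a) for integrable $h(U,T)$, if $\mathbb E(h(U,T)\mid\mathbf Z,T)=0$ then $h(U,T)=0$ almost surely;*
- *(b) for each $\lambda$ with $\operatorname{Im}\lambda>0$, there are complex functions $f_\lambda,g_\lambda$, with $f_\lambda(\mathbf X)$, $g_\lambda(\mathbf X)$, and $Yg_\lambda(\mathbf X)$ integrable, such that*
$$\mathbb E\big(Y-f_\lambda(\mathbf X)-(T-\lambda Y)\,g_\lambda(\mathbf X)\mid\mathbf Z,T\big)=0.$$

*Then, for any choice of these solutions, the function $\lambda\mapsto\mathbb E\,g_\lambda(\mathbf X)$ determines the law of $\tau(U)$.*

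*Proof.* Let $W$ be the residual in (b). By (i),
$$\mathbb E\big(\mathbb E(W\mid U,T)\mid \mathbf Z,T\big)=\mathbb E(W\mid\mathbf Z,T)=0,$$
so (a) gives $\mathbb E(W\mid U,T)=0$. Equation (3) holds with $a(u)=\mathbb E(f_\lambda(\mathbf X)\mid u)$ and $b(u)=\mathbb E(g_\lambda(\mathbf X)\mid u)$. Both arms have positive probability given $U$, so both brackets vanish almost surely. Hence
$$\mathbb E\,g_\lambda(\mathbf X)=\mathbb E\,\frac{\tau(U)}{1-\lambda\tau(U)}=\int\frac{\rho(dx)}{x-\lambda},$$
where $\rho(B):=\Pr\big(\tau(U)\ne0,\ 1/\tau(U)\in B\big)$.

By the Stieltjes inversion theorem, a finite measure $\rho$ on $\mathbb R$ is determined by the values of this integral for $\operatorname{Im}\lambda>0$ (Anderson et al., 2010, Section 2.4). This gives the law of $\tau(U)$ away from zero, and the remaining probability lies at zero. ∎
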